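# ON THE COST OF EQUALITY CONSTRAINTS IN NONDIFFERENTIABLE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider Lipschitz optimization problems with inequality constraints, $\ell\ge2$ equality constraints and a feasible starting point. The task is to come within distance $\delta$ of an exactly feasible point that satisfies the $\delta$-smeared F. John condition to accuracy $\varepsilon$. We show that, for small $\varepsilon$ and at least $\ell+1$ variables, every randomized algorithm needs $(c/\varepsilon)^{\ell-1}$ evaluations in the worst case. This holds even for infinitely differentiable data with independent constraint gradients, when no bound on curvature or conditioning is imposed. We give an algorithm whose evaluation bound does not depend on the number of variables. It matches the lower bound up to logarithmic factors when $\ell\ge4$ and the ratio of the initial optimality gap to $\delta$ are fixed. The difficulty lies in deciding where to stop: a list containing a solution can be computed with a polynomial number of evaluations, uniformly in $\ell$.

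## Introduction

Polak, Mayne and Wardi [P1] extended several classical algorithms to locally Lipschitz problems, using the smeared generalized gradient of Goldstein [G1]. Inequality constraints caused them no serious trouble, but equality constraints did. They observed that a large exact penalty can make a feasible point stationary even though it violates the F. John condition. They therefore required their equality constraints to be continuously differentiable. Their example concerns one class of methods, and it leaves open whether equality constraints are an obstacle to all methods.

Much of the rest of their theory now has a quantitative form. For Lipschitz constant one and initial gap $\Delta$, randomized algorithms find a point with a $\delta$-smeared generalized gradient of norm at most $\varepsilon$ in about $\Delta/(\delta\varepsilon^3)$ evaluations, in any dimension [Z1, D1]. Grimmer and Jia [G2] obtain the same rate under Lipschitz inequality constraints. They need a feasible start but no constraint qualification, and their output is exactly feasible. Convex constraint sets are treated in [B2]. Kornowski [K1] shows that the unconstrained rate is optimal for zero-respecting algorithms in high dimension, over a range of parameters. Bounds exponential in the dimension are known for deterministic algorithms [K2, D2, D3], and for randomized algorithms that must approach a point with a small *unsmeared* generalized gradient [K3]. Neither kind applies once both randomization and smearing are allowed.

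We show that equality constraints remain an obstacle when both are allowed. We ask only for a point within distance $\delta$ of a feasible, approximately stationary point. Our results are as follows.

(i) With $\ell\ge2$ equality constraints, at least $\ell+1$ variables and small $\varepsilon$, every randomized algorithm needs $(c/\varepsilon)^{\ell-1}$ evaluations, where $c>0$ is an absolute constant (Section 2).

(ii) A descent method computes $O(\Delta/(\delta\varepsilon))$ points, one of which is a solution, in $O(\Delta/(\delta\varepsilon^5))$ expected evaluations for every $\ell$ (Section 3). For budgets well below the bound in (i), choosing among these points at random gives the best possible worst-case success probability, up to a constant factor.

(iii) For fixed $\ell$, a single solution can be computed in $\Delta/(\delta\varepsilon^3)+\varepsilon^{-(\ell-1)}$ expected evaluations, up to constant and logarithmic factors, in any dimension (Section 4).

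Thus, for fixed $\Delta/\delta$ and apart from logarithms, up to four equality constraints can be handled at the unconstrained rate, and each further one costs a factor $1/\varepsilon$.

It is essential that feasibility is measured by distance. Stationary points with small constraint *residuals* are cheap, as Section 3 also shows. The distinction between these two criteria is classical for equations [S1].

The exponent $\ell-1$ is familiar from the computation of topological degree [B1] and of Brouwer fixed points [H1, C1] on an $\ell$-dimensional cube. Topological verification of zeros of underdetermined systems is studied in [F1]. Our setting differs in that a zero is supplied, the algorithm may stop near any feasible point that is approximately stationary, and the dimension is arbitrary. Our lower bound borrows a device of Kornowski and Shamir [K3], who combine a hard one-dimensional search with a hidden direction. Their bound excludes every iterate of an algorithm. By (ii), no exponential bound of that type holds here.

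## 1. Preliminary Results

We study the problem

$$P:\quad \min\{f(x)\mid \psi(x)\le0,\ h^j(x)=0,\ j=1,\dots,\ell\},\qquad x\in\mathbb R^n,\quad \ell\ge2. \tag{1.1}$$

Here $\psi$ is the maximum of the inequality constraint functions. If there are none, all references to $\psi$ are to be deleted. We write $h=(h^1,\dots,h^\ell)$. Unmarked norms are Euclidean, $B(x,d)$ is a closed ball, and $\mathrm{Nr}(D)$ is the point of least norm in a compact convex set $D$.

**Assumption 1.1:** Each of $f,\psi,h^1,\dots,h^\ell$ has Lipschitz constant at most one on $\mathbb R^n$. We are given a feasible $x_0$ and a number $\Delta$ such that $f(x)\ge f(x_0)-\Delta$ for all feasible $x$. The tolerances satisfy $0<\varepsilon<1$ and $0<\delta\le\Delta$. ¤

Let $\partial\varphi$ denote Clarke's generalized gradient, and let

$$\partial_d\varphi(x)\triangleq\operatorname{co}\bigcup_{y\in B(x,d)}\partial\varphi(y).$$

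This set is compact, and it contains $\nabla\varphi(y)$ for every $y\in B(x,d)$ at which the gradient exists [C2, G1].

**Definition 1.1:** For $t\in\{-1,1\}^\ell$, let $\Phi_t(x,d)$ consist of the functions $f,t_1h^1,\dots,t_\ell h^\ell$, together with $\psi$ if $\psi(x)\ge-d$. Set

$$D_t(x,d)\triangleq\operatorname{co}\bigcup_{\varphi\in\Phi_t(x,d)}\partial_d\varphi(x). \tag{1.2}$$

We call $x$ *$(d,\varepsilon)$-stationary* if $\|\mathrm{Nr}(D_t(x,d))\|\le\varepsilon$ for some $t$. We call $x$ a *$(\delta,\varepsilon)$-solution* if $B(x,\delta)$ contains a feasible $(\delta,\varepsilon)$-stationary point. ¤

This is the smeared form of condition (1.8) in [P1]. Since $\psi$ has Lipschitz constant one,

$$D_t(x,d)\subset D_t(x',d+a)\quad\text{whenever }\|x-x'\|\le a. \tag{1.3}$$

An *evaluation* at $x$ returns the values of $f,\psi,h^1,\dots,h^\ell$ at $x$, and the gradients of those that are differentiable there. We count only evaluations, and arithmetic is exact.

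Let $Q=[-1,1]^\ell$ and let $\Gamma$ be its boundary.

**Fact 1.1** (Mean Value Theorem) [C2]: If $\varphi$ is Lipschitz, then $\varphi(y)-\varphi(x)=\langle\xi,y-x\rangle$ for some $\xi\in\partial\varphi(x')$ with $x'\in[x,y]$. ¤

**Fact 1.2** (Poincaré–Miranda) [M1]: If $F:Q\to\mathbb R^\ell$ is continuous and $v_jF^j(v)\ge0$ whenever $|v_j|=1$, then $F$ has a zero. ¤

We shall need to interpolate between directions that belong to different sign vectors. We use the formula of the Lovász extension [L2].

**Definition 1.2:** The *interpolant* of unit vectors $u_t\in\mathbb R^n$, $t\in\{-1,1\}^\ell$, is

$$U(v)\triangleq\frac12\int_{-1}^1u_{t(v,\theta)}\,d\theta,\qquad v\in Q, \tag{1.4}$$

where $t_j(v,\theta)=1$ if $v_j>\theta$, and $t_j(v,\theta)=-1$ otherwise. ¤

**Lemma 1.1:** (a) $\|U(v)\|\le1$ and $\|U(v)-U(v')\|\le\|v-v'\|_1$.

(b) For $v\in\Gamma$, $U(v)$ is a convex combination of at most $\ell$ vectors $u_t$, each of which has $t_j=v_j$ for every $j$ with $|v_j|=1$.

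**Proof:** The vectors $t(v,\theta)$ and $t(v',\theta)$ differ on a set of $\theta$ of measure at most $\|v-v'\|_1$, which gives (a). If $|v_j|=1$, then $t_j(v,\theta)=v_j$ for all $\theta\in(-1,1)$. For $v\in\Gamma$ there are at most $\ell-1$ other coordinates, and each changes sign once. This gives (b). ¤

## 2. Equality Constraints: A Lower Bound

In this section an evaluation may also return derivatives of all orders.

**Theorem 2.1:** Let $\ell\ge2$, $n\ge\ell+1$, $0<\varepsilon\le1/(24\sqrt\ell)$, $0<\delta\le\Delta$ and $N,k\ge1$. Consider any randomized algorithm that makes at most $N$ evaluations and returns $k$ points. There is a problem $P$ without inequality constraints, satisfying Assumption 1.1, such that

(i) $f$ is convex, $f$ and $h$ are $C^\infty$, and the $\nabla h^j(x)$ are linearly independent at every $x$;

(ii) the probability that some returned point is a $(\delta,\varepsilon)$-solution is at most

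$$25k\,\frac{\delta\varepsilon}{\Delta}+(N+k)(4000\varepsilon)^{\ell-1}. \tag{2.1}$$

¤

The feasible set in our example is a curve that follows an axis along which $f$ decreases. At a hidden position, the curve turns sharply away in a hidden direction. Outside a thin cone, $h$ looks as if the curve had continued. We must hide both the direction of this cone and its tip.

We may assume that $\varepsilon<1/4000$, since (2.1) is otherwise trivial. We may also take $n=\ell+1$, since the functions can ignore further variables. Write $x=(s,y)\in\mathbb R\times\mathbb R^\ell$, take $x_0=0$, and set

$$\sigma=6\varepsilon\sqrt\ell\le\frac14,\qquad K=\frac1{96\varepsilon}>40,\qquad S=\frac{\Delta}{3\varepsilon}-3\delta\ge\frac{\Delta}{4\varepsilon}. \tag{2.2}$$

Let $f$ be a convex $C^\infty$ function of $s$ alone, equal to $-3\varepsilon s$ for $s\le S+2\delta$ and constant for $s\ge S+3\delta$. Then $f$ has Lipschitz constant $3\varepsilon$, and $f\ge-\Delta$.

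Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$, with $\chi(s)=0$ for $s\le0$, $\chi(s)=1$ for $s\ge\delta$, and $|\chi'|\le2/\delta$. Given a $C^\infty$ function $p:\mathbb R\to\mathbb R$ with

$$|p|\le\varepsilon\delta/4,\qquad |p'|\le1/2, \tag{2.3}$$

define

$$z(x)\triangleq y+\chi(s)p(y_1)e_1. \tag{2.4}$$

The Jacobian of $x\mapsto(s,z(x))$ differs from the identity by at most $\varepsilon/2+1/2$ in norm, so this map has Lipschitz constant at most 2. The *reference problem* has cost $f$ and constraint map $h^\circ(x)\triangleq\sigma z(x)$.

Our first lemma hides the zeros of $h^\circ$ by a nested interval argument (compare [N1, K3]).

**Lemma 2.1:** Let $0<\gamma\le1/4$. There are a number $\tau\in(0,\delta]$ and a random $C^\infty$ function $p$ satisfying (2.3) with the following property. If a deterministic algorithm makes $N$ evaluations on the reference problem, then, with probability at least $1-12N\gamma$, all its evaluation points satisfy

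$$|y_1+p(y_1)|\ge2\tau. \tag{2.5}$$

**Proof:** Let $\beta:\mathbb R\to[0,1]$ be $C^\infty$, equal to one on $[-1/2,1/2]$ and zero outside $(-1,1)$, with $|\beta'|\le3$. Put $L_i=\varepsilon\delta\gamma^{i-1}$. Draw $c_1,\dots,c_N$ independently, with $c_i$ uniform on $[0,L_i/6]$. Set $m_0=0$, $m_i=c_1+\dots+c_i$, and

$$I_i=[m_{i-1}-L_i,\ m_{i-1}+L_i],\qquad p(\zeta)=-\sum_{i=1}^Nc_i\,\beta\Big(\frac{\zeta-m_{i-1}}{L_i}\Big).$$

Since $c_i+L_{i+1}<L_i/2$, the interval $I_{i+1}$ lies in the middle half of $I_i$, where the $i$th term is constant. Hence at most one term has a nonzero derivative at any point, and $|p'|\le1/2$. Also $|p|\le\sum_i L_i/6\le\varepsilon\delta/4$.

The function $\zeta+p(\zeta)$ vanishes at $m_N$ and has derivative at least $1/2$. Thus (2.5) holds for $y_1\notin I_{N+1}$, with $\tau=L_{N+1}/4$.

Let $E_i$ be the event that, for each $i'\le i$, the $i'$th evaluation point has $y_1\notin I_{i'+1}$. Outside $I_{i+1}$, the function $p$ and all its derivatives depend only on $c_1,\dots,c_i$. By induction, $E_{i-1}$ is determined by $c_1,\dots,c_{i-1}$, and on this event so is the $i$th evaluation point. The center of $I_{i+1}$ is $m_{i-1}+c_i$. Hence the conditional probability that this point has $y_1\in I_{i+1}$ is at most $2L_{i+1}/(L_i/6)=12\gamma$. So $E_N$ has probability at least $1-12N\gamma$, and $E_N$ implies (2.5) at every evaluation point. ¤

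Next, draw $\bar w$ uniformly from $[1,2]^\ell$ and set $w=\bar w/\|\bar w\|$. Then $|w_j|\le2/\sqrt\ell$. Write $z^\perp=z-\langle z,w\rangle w$, and let

$$C(w)\triangleq\{z\ne0\mid\|z^\perp\|\le(2/K)\|z\|\}. \tag{2.6}$$

**Lemma 2.2:** For each fixed $z$, the probability that $z\in C(w)$ is at most $(4000\varepsilon)^{\ell-1}$.

**Proof:** Let $z\neq0$, $\theta=2/K$ and $m=\ell-1$. If $z\in C(w)$, the sine of the angle between $z$ and $w$ is at most $\theta$. Hence $\bar w$ is within $2\theta\sqrt\ell$ of the line through $0$ and $z$. The points of the cube with this property lie in a cylinder of length $\sqrt\ell$. The unit ball in $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$, so the cylinder has volume at most

$$\sqrt\ell\,\big(2\theta\sqrt{2\pi e}\big)^m(\ell/m)^{m/2}\le\sqrt{e\ell}\,(8.3\,\theta)^m\le(20\theta)^m.$$

The last step uses $\sqrt{e\ell}\le2.4^{\ell-1}$. Finally, $20\theta=3840\varepsilon$. ¤

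We now bend the feasible curve. Draw $s^*$ uniformly from $[2\delta,S+2\delta]$, put $\kappa=\tau/(2K\delta)\in(0,1)$, and define

$$b_0(s,z)\triangleq\Big(\min\big\{K(s-s^*),\ (1-\kappa)\langle z,w\rangle+\tau-K\|z^\perp\|\big\}\Big)_+ . \tag{2.7}$$

This function has Lipschitz constant at most $2K$, and at most $1-\kappa$ along the direction $(0,w)$. Let $b$ be its convolution with a $C^\infty$ probability density supported in the ball of radius $\omega=\tau/(4K)$ about the origin. Then

$$b\ge0,\qquad\|\nabla b\|\le2K,\qquad|\langle\nabla_zb,w\rangle|\le1-\kappa,\qquad|b-b_0|\le\tau/2. \tag{2.8}$$

The *bent problem* has cost $f$ and constraint map

$$h(x)\triangleq\sigma\big[z(x)-b(s,z(x))\,w\big]. \tag{2.9}$$

**Lemma 2.3:** (a) The maps $h$ and $h^\circ$ coincide near $x$ if $s\le s^*-\delta$. They also coincide near $x$ if $\|z(x)\|\ge2\tau$ and $z(x)\notin C(w)$.

(b) The bent problem satisfies Assumption 1.1 and part (i) of Theorem 2.1.

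(c) If $x$ is a $(\delta,\varepsilon)$-solution of the bent problem, then $|s-s^*|\le3\delta$ or $z(x)\in C(w)$.

**Proof:** (a) A point $(s,z)$ in the support of $b$ is within $\omega$ of the support of $b_0$. Hence $s\ge s^*-\omega>s^*-\delta$, and

$$K\|z^\perp\|\le\|z\|+\tau+(K+1)\omega\le\|z\|+2\tau.$$

If $\|z\|\ge2\tau$, this implies $z\in C(w)$.

(b) By (a), $h(0)=h^\circ(0)=0$. The Lipschitz constant of $h^j$ is at most

$$2\sigma(1+2K|w_j|)\le12\varepsilon\sqrt\ell+48\varepsilon K\le1.$$

The Jacobian of $h$ with respect to $y$ is

$$\sigma(I-w\nabla_zb^T)\operatorname{diag}(1+\chi p',1,\dots,1).$$

Its determinant is $\sigma^\ell(1-\langle\nabla_zb,w\rangle)(1+\chi p')$, which is positive by (2.3) and (2.8). The remaining properties hold by construction.

(c) Let $\hat x=(\hat s,\hat y)\in B(x,\delta)$ be feasible and $(\delta,\varepsilon)$-stationary.

*Case 1:* $\hat s\le s^*-2\delta$. On $B(\hat x,\delta)$ we have $\nabla f=(-3\varepsilon,0)$, and $h=h^\circ$ near this ball. Every element of $D_t(\hat x,\delta)$ therefore has the form

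$$\lambda_0(-3\varepsilon,0)+\sigma\sum_{j=1}^\ell\lambda_jt_j(\alpha_j,\ \alpha_j'e_j),$$

where $\lambda_0,\dots,\lambda_\ell$ are convex weights, $|\alpha_j|\le\varepsilon/2$ and $\alpha'_j\ge1/2$. If $\lambda_0\ge2/3$, the $s$-component is at most $-2\varepsilon+\sigma\varepsilon/2<-\varepsilon$. If $\lambda_0<2/3$, the $y$-component has norm at least

$$\frac{\sigma(1-\lambda_0)}{2\sqrt\ell}=3\varepsilon(1-\lambda_0)>\varepsilon.$$

This contradicts stationarity, so Case 1 cannot occur.

*Case 2:* $|\hat s-s^*|<2\delta$. Then $|s-s^*|\le3\delta$.

*Case 3:* $\hat s\ge s^*+2\delta$. Feasibility gives $z(\hat x)=\lambda w$, with $\lambda=b(\hat s,\lambda w)\ge0$. By (2.7) and (2.8),

$$\lambda\ge\min\{2K\delta,\ (1-\kappa)\lambda+\tau\}-\tau/2.$$

Thus either $\lambda\ge2K\delta-\tau/2$ or $\kappa\lambda\ge\tau/2$, and both imply $\lambda\ge K\delta$. Since $\|z(x)-\lambda w\|\le2\delta<\lambda$, the vector $z(x)$ is nonzero. The sine of its angle with $w$ is at most $2\delta/\lambda\le2/K$. Hence $z(x)\in C(w)$. ¤

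**Proof of Theorem 2.1:** Fix the random choices of the algorithm. Draw $p$, $w$ and $s^*$ independently, with $\gamma=\delta\varepsilon/(12N\Delta)$, and run the algorithm on the *reference* problem. Its evaluation points and outputs are independent of $(w,s^*)$. Consider three events.

1. Some evaluation point violates (2.5). By Lemma 2.1, this has probability at most $\delta\varepsilon/\Delta$.
2. Some evaluation point or output has $z(x)\in C(w)$. By Lemma 2.2, this has probability at most $(N+k)(4000\varepsilon)^{\ell-1}$.
3. Some output has $|s-s^*|\le3\delta$. This has probability at most $6k\delta/S\le24k\delta\varepsilon/\Delta$.

Suppose that none of these occurs. An evaluation point with $s<\delta$ has $s\le s^*-\delta$. One with $s\ge\delta$ has $\|z(x)\|\ge2\tau$ and $z(x)\notin C(w)$. By Lemma 2.3(a) and induction on the evaluations, the algorithm has the same run on the bent problem. By Lemma 2.3(c), none of its outputs solves that problem.

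Hence (2.1) bounds the success probability averaged over the bent problems and the algorithm's random choices. It therefore bounds the success probability on at least one bent problem. ¤

**Corollary 2.1:** Let $\ell,n,\varepsilon,\delta,\Delta$ be as in Theorem 2.1, with $\varepsilon\le10^{-5}$. Suppose that an algorithm returns one point, which is a $(\delta,\varepsilon)$-solution with probability at least $2/3$ on every problem satisfying Assumption 1.1 and Theorem 2.1(i). Then, on one of these problems, its expected number of evaluations is at least

$$\tfrac1{12}(4000\varepsilon)^{-(\ell-1)}. \tag{2.10}$$

**Proof:** Let $A=(4000\varepsilon)^{-(\ell-1)}\ge25$. Interrupt the algorithm and return $x_0$ if it asks for more than $N=\lfloor A/4\rfloor$ evaluations. On some problem, the interrupted algorithm succeeds with probability at most $25\varepsilon+1/4+1/25<1/3$. On that problem, the original algorithm makes more than $A/4$ evaluations with probability at least $1/3$. ¤

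The numbers $\tau$ and $\kappa$ are exponentially small in $N$. The examples are therefore smooth and regular only in a qualitative sense, which is the sense in which [P1] imposes these properties. Proposition 3.2 below shows that a bound on curvature removes the obstacle.

## 3. Descent without a Feasibility Test

From now on Assumption 1.1 holds, and statements about algorithms hold with probability one. Set

$$d=\delta/2,\qquad\rho=d\varepsilon/4,\qquad q=\lceil16/\varepsilon^2\rceil,\qquad r=\frac d{2q}\le\frac{\rho\varepsilon}8. \tag{3.1}$$

We abbreviate "$(d,\varepsilon)$-stationary" to *stationary*. We call $x$ *near-feasible* if $B(x,\rho)$ contains a feasible point. Our starting point is a conceptual alternative, which uses the sets $D_t$ exactly.

**Lemma 3.1:** Suppose that

$$\psi(x)\le-\rho,\qquad\|h(x)\|_\infty\le\rho\varepsilon/8. \tag{3.2}$$

Then $x$ is stationary or near-feasible.

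**Proof:** Suppose that $x$ is not stationary. Let $u_t$ be the unit vector along $\mathrm{Nr}(D_t(x,d))$, so that $\langle\xi,u_t\rangle\ge\varepsilon$ for all $\xi\in D_t(x,d)$. Let $U$ be the interpolant. If $|v_j|=1$, Lemma 1.1(b) gives $v_j\langle\xi,U(v)\rangle\ge\varepsilon$ for all $\xi\in\partial_dh^j(x)$. By Fact 1.1,

$$v_jh^j(x+\rho U(v))\ge\rho\varepsilon-\rho\varepsilon/8>0. \tag{3.3}$$

Fact 1.2 now gives a zero of $h$ in $B(x,\rho)$, and $\psi\le0$ on this ball. ¤

For an implementation, we replace the vectors $\mathrm{Nr}(D_t(x,d))$ by approximations, which are improved whenever they are caught failing. The update is Wolfe's [W1], as used in [P1], with the random sampling of [Z1, D1] in place of bisection.

**Definition 3.1:** A *bundle at $x$* is a family of vectors $\eta_t\in D_t(x,d)$, $t\in\{-1,1\}^\ell$. It is opened by setting every $\eta_t$ equal to the gradient of $f$ at one uniformly random point of $B(x,d)$. As soon as some $\|\eta_t\|\le\varepsilon$, the bundle *reports* that $x$ is stationary. Until then we write $u_t=\eta_t/\|\eta_t\|$.

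A *violation* for $t$ consists of a function $\varphi\in\Phi_t(x,d)$ and a segment $[y,y+au_t]\subset B(x,d/2)$, with $a>0$, such that

$$\varphi(y+au_t)-\varphi(y)<a\varepsilon/2. \tag{3.4}$$

Given a violation, an *update* draws $\theta\in[0,1]$ and $\zeta\in B(0,a\varepsilon/8)$ uniformly and independently. It evaluates $\xi=\nabla\varphi(y+\theta au_t+\zeta)$ and replaces $\eta_t$ by $\mathrm{Nr}(\operatorname{co}\{\eta_t,\xi\})$. ¤

The sampled point lies in $B(x,d)$ and has an absolutely continuous distribution. Hence $\xi$ exists and belongs to $D_t(x,d)$.

**Lemma 3.2:** Fix $t$. At any time, conditionally on the past and however violations are selected, the expected number of further updates of $\eta_t$ is at most $R_0\triangleq128/\varepsilon^2$.

**Proof:** Consider an update, and let $V=\|\eta_t\|^2\in(\varepsilon^2,1]$. By Fubini's theorem, for almost every $\zeta$ the function $\varphi$ is differentiable almost everywhere on the translated segment. Therefore

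$$\mathbb E\langle\xi,u_t\rangle=\frac1a\,\mathbb E\big[\varphi(y+au_t+\zeta)-\varphi(y+\zeta)\big]\le\frac\varepsilon2+\frac\varepsilon4,$$

and so $\mathbb E\langle\xi,\eta_t\rangle\le3V/4$. Let $V^+$ be the squared norm after the update. Comparison with $\eta_t+\alpha(\xi-\eta_t)$, where $\alpha=V/16$, gives

$$\mathbb EV^+\le V-\alpha V/2+4\alpha^2=V-V^2/64.$$

The function $G(V)=\int_0^V\max\{s,\varepsilon^2\}^{-2}ds$ is concave and nonnegative, and $G(1)\le2/\varepsilon^2$. By concavity,

$$\mathbb EG(V^+)\le G(V)+V^{-2}(\mathbb EV^+-V)\le G(V)-1/64.$$

Summing these expected decreases proves the lemma. ¤

**Algorithm 3.1.**

*Parameters:* (3.1) and $\bar T=\lfloor\Delta/\rho\rfloor+2$.

*Data:* A feasible $x_0$.

*Step 0:* Set $i=0$.

*Step 1:* If $i=\bar T$, stop. Otherwise, set $y=x_i$ and open a new bundle at $x_i$. Stop if this bundle reports at any time.

*Step 2:* Perform the following $q$ times.

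(i) Choose $t$ such that $t_jh^j(y)=|h^j(y)|$ for all $j$.

(ii) While $[y-ru_t,y]$ gives a violation for some $\varphi\in\Phi_t(x_i,d)$, update $\eta_t$.

(iii) Replace $y$ by $y-ru_t$.

*Step 3:* Set $x_{i+1}=y$, increase $i$ by one, and go to Step 1. ¤

Let $x_T$ be the last point constructed. Note that $T+1\le\bar T+1\le11\Delta/(\delta\varepsilon)$.

**Proposition 3.1:** (a) The points $x_1,\dots,x_T$ satisfy (3.2).

(b) The point $x_T$ is stationary.

(c) If $x_i$ is near-feasible and either $x_i$ or $x_{i+1}$ is stationary, then $x_i$ is a $(\delta,\varepsilon)$-solution.

**Proof:** Since $qr=d/2$, all segments in Step 2 lie in $B(x_i,d/2)$. Each move lowers every function in $\Phi_t(x_i,d)$ by an amount between $r\varepsilon/2$ and $r$.

(a) If $|h^j(y)|\le r$, then $t_jh^j$ lies in $[0,r]$ before the move and in $[-r,r]$ after it. Hence $\|h(y)\|_\infty\le r$ throughout.

Suppose inductively that $\psi(x_i)\le0$. If $\psi(x_i)\ge-d$, Step 2 lowers $\psi$ by at least $qr\varepsilon/2=\rho$. Otherwise, $\psi(x_{i+1})<-d/2\le-\rho$.

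(b) This is clear if the bundle has reported. Otherwise $T=\bar T$, and

$$f(x_T)\le f(x_0)-\bar T\rho<f(x_0)-\Delta-\rho.$$

Then $x_T$ cannot be near-feasible, and Lemma 3.1 applies.

(c) Let $\hat x\in B(x_i,\rho)$ be feasible. It is within $d/2+\rho\le d$ of a stationary point. By (1.3), it is $(\delta,\varepsilon)$-stationary. ¤

**Theorem 3.1:** Under Assumption 1.1, one of the points $x_0,\dots,x_T$ is a $(\delta,\varepsilon)$-solution. The expected number of evaluations made by Algorithm 3.1 is at most

$$C\min\{2^\ell,\varepsilon^{-2}\}\frac{\Delta}{\delta\varepsilon^3}, \tag{3.5}$$

where $C$ is an absolute constant.

**Proof:** Let $x_i$ be the first stationary point in the list. If $i\le1$, then $x_0$ is a solution by Proposition 3.1(c). If $i\ge2$, then $x_{i-1}$ is near-feasible by Lemma 3.1, and so it is a solution.

Each execution of Step 2 uses $q$ evaluations, plus two per update. By Lemma 3.2, the expected number of updates is at most $R_0$ per move. It is also at most $2^\ell R_0$ per bundle. Multiplying the resulting bound by $\bar T$ gives (3.5). ¤

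In particular, $k$ distinct points chosen at random from the list (or the whole list, if it is shorter) include a solution with probability at least

$$\min\{1,\ k\delta\varepsilon/(11\Delta)\}.$$

Interrupting the algorithm at twice the bound (3.5) loses at most a factor of two in this guarantee. In the range of Theorem 2.1, no algorithm with

$$(N+k)(4000\varepsilon)^{\ell-1}\le k\delta\varepsilon/\Delta$$

can improve on it by more than an absolute factor.

When the curvature of the equality constraints is bounded, the right point can be recognized with no further evaluations.

**Proposition 3.2:** Suppose also that each $\nabla h^j$ exists and has Lipschitz constant $H$, and that $\delta H\le1$. Let $i$ be the first index such that

$$\|\mathrm{Nr}(\operatorname{co}\{t_j\nabla h^j(x_i)\mid j=1,\dots,\ell\})\|\le\varepsilon\quad\text{for some }t,$$

and let $i=T$ if there is none. Then $x_{\max\{i-1,0\}}$ is a $(\delta,\varepsilon)$-solution.

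**Proof:** The point $x_i$ is stationary, so it suffices to show that $x_{i-1}$ is near-feasible when $i\ge2$. Repeat the proof of Lemma 3.1 at $x_{i-1}$, with $\operatorname{co}\{t_j\nabla h^j(x_{i-1})\}$ in place of $D_t$. On $B(x_{i-1},\rho)$, each gradient differs from its central value by at most $H\rho\le\varepsilon/8$. The lower bound in (3.3) becomes $3\rho\varepsilon/4$, which is still positive. ¤

## 4. An Implementable Feasibility Test

It remains to decide, at a point satisfying (3.2), on one true alternative in Lemma 3.1. One could check the signs in (3.3) on a grid in $\Gamma$ and start again after each update. For fixed $\ell$, this takes $O(\varepsilon^{-(\ell+1)})$ evaluations.

To reach the exponent $\ell-1$, we make two changes. First, we test the bundle on a random sample before scanning the grid, in the spirit of [C3, L1]. Second, we keep the parts of the surface that pass the scan and route it around the defects. Only the small unfinished part is treated again.

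Set

$$J=\lceil8\ell/\varepsilon\rceil,\quad\mu=\frac\rho{2J},\quad M=2\ell(2J)^{\ell-1},\quad R=2^\ell R_0,\quad\nu=4\ell JR. \tag{4.1}$$

Divide $\Omega_k\triangleq\Gamma\times[0,\infty)^k$ into cubical cells, with mesh $1/J$ in the first $\ell$ coordinates and mesh one in the others. We identify $\Omega_{k-1}$ with $\Omega_{k-1}\times\{0\}\subset\Omega_k$. The *height* of a vertex $(v,a)$ is $\|a\|_1$. The height $\mathrm{ht}(c)$ of a cell $c$ is the least height of its vertices. Chains have coefficients modulo 2 and are identified with finite sets of cells. The boundary operator is written $\mathrm{bd}$.

At stage $k$, the algorithm fixes an interpolant $U_k$ and constructs an $(\ell-1)$-cycle $Z_k$ in $\Omega_k$. The cycle is mapped into $\mathbb R^n$ by

$$X(v,a)\triangleq x+\mu\sum_{i=1}^ka_iU_i(v). \tag{4.2}$$

The initial cycle $Z_0$ consists of the $M$ cells of dimension $\ell-1$ in $\Gamma$. Let $\Sigma_k$ be the set of cells of $Z_k$ with height less than $J$. This is the unfinished part of the surface. Stage $k$ tries to push $\Sigma_{k-1}$ through the $\ell$-dimensional cells

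$$\Pi_k\triangleq\{c\times[i,i+1]\mid c\in\Sigma_{k-1},\ i=0,\dots,J-1-\mathrm{ht}(c)\}. \tag{4.3}$$

We have $|\Pi_k|\le J|\Sigma_{k-1}|$. Every vertex of $\Pi_k$ has height at most $J-1+\ell\le2J$, so all points tested below lie in $B(x,\rho)$.

Let $(v,a,i)$ be a vertex of $\Pi_k$, with $(v,a)\in\Omega_{k-1}$, and let $y=X(v,a)$. We say that this vertex *fails* for an interpolant $U$ if

$$v_j\big[h^j(y+i\mu U(v))-h^j(y)\big]<i\mu\varepsilon/2\quad\text{for some $j$ with }|v_j|=1. \tag{4.4}$$

Testing a vertex takes two evaluations. A cell *fails* if one of its vertices does.

Suppose that $U$ is the interpolant of the current bundle. By Lemma 1.1(b), the displacement $i\mu U(v)$ is a sum of at most $\ell$ steps of total length $i\mu$, each along a vector $u_t$ with $t_j=v_j$. If (4.4) holds, one of these steps is a violation for $\varphi=t_jh^j$. It can be found with at most $\ell$ further evaluations.

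**Algorithm 4.1.**

*Parameters:* (3.1) and (4.1).

*Data:* A point $x$ satisfying (3.2).

*Step 0:* Set $k=1$ and open a bundle at $x$. If it reports at any time, stop with the answer "stationary".

*Step 1:* If $\Sigma_{k-1}$ is empty, stop with the answer "near-feasible".

*Step 2:* With probability $1/(\nu+1)$, go to Step 3. Otherwise, draw a cell uniformly from $\Pi_k$ and test its vertices for the interpolant of the current bundle. If the cell fails, find a violation and perform one update. Repeat Step 2.

*Step 3:* Let $U_k$ be the interpolant of the current bundle. All tests in this step use $U_k$, and no updates are made.

(i) Test every vertex of $\Pi_k$ of height at least $J$. Let $W_k$ be the set of those that fail.

(ii) Whenever a cell of $\Pi_k$ has a vertex in $W_k$, test its remaining vertices and add those that fail to $W_k$. Continue until all such cells have been tested.

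(iii) Let $F_k$ be the set of cells of $\Pi_k$ that have a vertex in $W_k$.

*Step 4:* Set $Z_k=Z_{k-1}+\mathrm{bd}(\Pi_k\setminus F_k)$. Increase $k$ by one and go to Step 1. ¤

**Lemma 4.1:** For each completed stage $k$:

(a) $Z_k$ is a cycle homologous to $Z_0$ in $\Omega_k$.

(b) Every cell of $\Sigma_k$ is a face of a cell of $F_k$. Hence $|\Sigma_k|\le2\ell|F_k|$.

(c) Every vertex $(v,a)$ of $Z_k$ satisfies $\|a\|_1\le2J$ and

$$v_j\big[h^j(X(v,a))-h^j(x)\big]\ge\|a\|_1\,\mu\varepsilon/2\quad\text{whenever }|v_j|=1. \tag{4.5}$$

**Proof:** Part (a) holds because Step 4 adds a boundary.

(b) Write $Z_k=Y+\mathrm{bd}\,F_k$, where $Y=Z_{k-1}+\mathrm{bd}\,\Pi_k$. Let $\Pi'$ consist of the cells $c\times[i,i+1]$, with $c\in Z_{k-1}$ and $0\le i<J$, that are not in $\Pi_k$. All of these have height at least $J$, and so do their faces. Since $Z_{k-1}$ is a cycle,

$$\mathrm{bd}(\Pi_k+\Pi')=Z_{k-1}\times\{0\}+Z_{k-1}\times\{J\}.$$

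Thus $Y=Z_{k-1}\times\{J\}+\mathrm{bd}\,\Pi'$, and every cell of $Y$ has height at least $J$. Consequently, $\Sigma_k\subset\mathrm{bd}\,F_k$.

(c) The assertion is trivial for $Z_0$. By induction, we need only consider a cell $c\in Z_k\setminus Z_{k-1}$. It is a face of a cell of $\Pi_k\setminus F_k$, so its vertices are vertices of $\Pi_k$ outside $W_k$. In particular, their heights are at most $2J$.

The cell $c$ also belongs to $Y$ or to $\mathrm{bd}\,F_k$. In the first case all its vertices were tested in Step 3(i), and in the second case they were all tested by the end of Step 3(ii). Since none entered $W_k$, none fails for $U_k$.

Write such a vertex as $(v,a,i)$. Then $(v,a)$ is a vertex of $Z_{k-1}$. Adding (4.5) at $(v,a)$ to the reverse of inequality (4.4) gives (4.5) at $(v,a,i)$. ¤

**Lemma 4.2:** If Algorithm 4.1 stops in Step 1, then $x$ is near-feasible.

**Proof:** Let $Z$ be the last cycle and let $|Z|$ be the union of its cells. All its vertices have heights between $J$ and $2J$. In particular, $X$ maps $|Z|$ into $B(x,\rho)$.

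Take a point $(v',a')$ in a cell of $Z$. Round its coordinates to obtain a nearest vertex $(v,a)$ of that cell. At most $\ell-1$ coordinates change, each by at most half its mesh. By Lemma 1.1(a),

$$\|X(v',a')-X(v,a)\|\le\mu\|a'-a\|_1+2J\mu\|v'-v\|_1\le\mu\ell\le\rho\varepsilon/16.$$

If $|v'_j|=1$, then $v_j=v'_j$. Since $J\mu\varepsilon/2=\rho\varepsilon/4$, relations (4.5) and (3.2) give

$$v_j'\,h^j(X(v',a'))\ge\rho\varepsilon\Big(\frac14-\frac18-\frac1{16}\Big)>0. \tag{4.6}$$

Every $v'\in\Gamma$ has such a coordinate $j$. Hence the straight-line homotopy on $|Z|$ between $h\circ X$ and the projection $(v',a')\mapsto v'$ avoids the origin.

By Lemma 4.1(a), the projection carries the class of $Z$ to the class of $\Gamma$, which is nonzero in $H_{\ell-1}(\mathbb R^\ell\setminus\{0\};\mathbb Z_2)$. So $h\circ X$ also carries it to a nonzero class. If $h$ had no zero in $B(x,\rho)$, then $h\circ X:|Z|\to\mathbb R^\ell\setminus\{0\}$ would factor through this contractible ball, and the class would be zero. Thus $h$ has a zero in $B(x,\rho)$. By (3.2), that zero is feasible. ¤

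**Theorem 4.1:** Suppose that Assumption 1.1 and (3.2) hold. Then Algorithm 4.1 stops with probability one, and its answer is true. Its expected number of evaluations is at most

$$(C\ell)^\ell\big(\varepsilon^{-(\ell-1)}+\varepsilon^{-3}\log(2/\varepsilon)\big), \tag{4.7}$$

where $C$ is an absolute constant.

**Proof:** The answer is true by Definition 3.1 and Lemma 4.2. For the count, we take $F_k$ and $\Sigma_k$ to be empty if stage $k$ is not completed.

Condition on the state at the start of stage $k$. Let $\pi_m$ be the fraction of cells of $\Pi_k$ that fail for the current interpolant at the start of the $m$th pass through Step 2. Put $\pi_m=0$ if that pass does not occur. The expected number of updates in this stage is

$$\frac\nu{\nu+1}\sum_m\mathbb E\pi_m,$$

and by Lemma 3.2 this is at most $R$. The expected fraction of cells that fail for $U_k$, counted as zero if Step 3 is not reached, is therefore

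$$\frac1{\nu+1}\sum_m\mathbb E\pi_m\le\frac R\nu=\frac1{4\ell J}.$$

Every cell of $F_k$ fails, and $|\Pi_k|\le J|\Sigma_{k-1}|$. Removing the conditioning and using Lemma 4.1(b), we obtain

$$\mathbb E|F_k|\le\frac{\mathbb E|\Sigma_{k-1}|}{4\ell},\qquad\mathbb E|\Sigma_k|\le\frac12\,\mathbb E|\Sigma_{k-1}|\le2^{-k}M. \tag{4.8}$$

The expected number of stages is thus at most

$$\sum_{k\ge0}\min\{1,2^{-k}M\}\le\log_2M+3.$$

In each stage, Step 2 tests at most $\nu$ cells on average. A cell of $\Pi_k$ with a vertex of height at least $J$ has height between $J-\ell$ and $J-1$. Hence Step 3(i) involves at most $\ell|\Sigma_{k-1}|$ cells. Step 3(ii) involves only the cells of $F_k$.

Testing a cell takes at most $2^{\ell+1}$ evaluations. Finding a violation and updating takes at most $\ell+1$. By (4.8), the expected total is at most

$$1+2^{\ell+1}\big[2(\ell+1)M+\nu(\log_2M+3)\big]+(\ell+1)R.$$

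Substituting (4.1), with $J\le9\ell/\varepsilon$, gives (4.7). In particular, the algorithm stops with probability one. ¤

We now apply the test to the list from Algorithm 3.1. The answers need not be monotone along the list, because Proposition 3.1(c) requires only two adjacent points with the right answers.

**Algorithm 4.2.**

*Data:* A feasible $x_0$.

*Step 0:* Compute $x_0,\dots,x_T$ by Algorithm 3.1. Set $i^-=0$ and $i^+=T$.

*Step 1:* If $i^+-i^-\le1$, return $x_{i^-}$.

*Step 2:* Set $i=\lfloor(i^-+i^+)/2\rfloor$ and apply Algorithm 4.1 to $x_i$. If the answer is "near-feasible", set $i^-=i$. Otherwise, set $i^+=i$. Go to Step 1. ¤

**Theorem 4.2:** Under Assumption 1.1, Algorithm 4.2 returns a $(\delta,\varepsilon)$-solution with probability one. For every $n$, its expected number of evaluations is at most

$$C\min\{2^\ell,\varepsilon^{-2}\}\frac{\Delta}{\delta\varepsilon^3}+(C\ell)^\ell\Big(\varepsilon^{-(\ell-1)}+\varepsilon^{-3}\log\frac2\varepsilon\Big)\log\frac{2\Delta}{\delta\varepsilon}, \tag{4.9}$$

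where $C$ is an absolute constant.

**Proof:** Every tested point has index at least one, so it satisfies (3.2). By Proposition 3.1(b) and Theorem 4.1, $x_{i^-}$ is always near-feasible and $x_{i^+}$ is always stationary. The output is therefore a solution by Proposition 3.1(c). At most $\lceil\log_2\bar T\rceil$ tests are made, so (4.9) follows from (3.5) and (4.7). ¤

Combining this theorem with Corollary 2.1 determines the exponent.

**Corollary 4.1:** Fix $\ell\ge4$. Let $n\ge\ell+1$, let $\varepsilon\le\min\{10^{-5},1/(24\sqrt\ell)\}$, and let $1\le\Delta/\delta\le A\varepsilon^{-(\ell-4)}$ for a fixed $A\ge1$. Let $N^*$ be the infimum of the worst-case expected number of evaluations, over all algorithms that return a $(\delta,\varepsilon)$-solution with probability at least $2/3$ on every problem satisfying Assumption 1.1. Then

$$c_1\,\varepsilon^{-(\ell-1)}\le N^*\le c_2\,\varepsilon^{-(\ell-1)}\log^2(1/\varepsilon), \tag{4.10}$$

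where $c_1,c_2>0$ depend only on $\ell$ and $A$. For $\ell\ge5$, one of the two logarithmic factors may be dropped. ¤

We do not know whether any logarithmic factor is necessary.

## References

B1. T. Boult and K. Sikorski, "Complexity of computing topological degree of Lipschitz functions in n dimensions," J. Complexity 2 (1986).

B2. G. Buzaglo and G. Kornowski, "Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints," arXiv:2610.13787 (2026).

C1. X. Chen and X. Deng, "Matching algorithmic bounds for finding a Brouwer fixed point," J. ACM 55 (2008).

C2. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

C3. K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," J. ACM 42 (1995).

D1. D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye, "A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions," Advances in Neural Information Processing Systems 35 (2022).

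D2. Y. Ding and Y. Yuan, "Exponential deterministic query complexity of Goldstein stationarity," arXiv:2609.38082 (2026).

D3. Y. Ding and Y. Yuan, "Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints," arXiv:2611.06739 (2026).

F1. P. Franek, M. Krčál and H. Wagner, "Solving equations and optimization problems with uncertainty," arXiv:1607.06344 (2016).

G1. A. A. Goldstein, "Optimization of Lipschitz continuous functions," Math. Programming 13 (1977), pp. 14–22.

G2. B. Grimmer and Z. Jia, "Goldstein stationarity in Lipschitz constrained optimization," arXiv:2310.03690 (2023).

H1. M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," J. Complexity 5 (1989).

K1. G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," arXiv:2609.17780 (2026).

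K2. G. Kornowski, "The exponential price of determinism in nonsmooth nonconvex optimization," arXiv:2609.23837 (2026).

K3. G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," J. Machine Learning Research 23 (2022); arXiv:2104.06763.

L1. N. Littlestone, "From on-line to batch learning," Proc. Second Workshop on Computational Learning Theory (1989).

L2. L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, Berlin, 1983.

M1. C. Miranda, "Un'osservazione su un teorema di Brouwer," Boll. Unione Mat. Ital. (2) 3 (1940).

N1. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, Chichester, 1983.

P1. E. Polak, D. Q. Mayne and Y. Wardi, "On the extension of constrained optimization algorithms from differentiable to nondifferentiable problems," Memorandum UCB/ERL M81/78, University of California, Berkeley, 1981.

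S1. K. Sikorski and H. Woźniakowski, "For which error criteria can we solve nonlinear equations?" J. Complexity 2 (1986).

W1. P. Wolfe, "A method of conjugate subgradients for minimizing nondifferentiable functions," Math. Programming Study 3 (1975), pp. 145–173.

Z1. J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," Proc. International Conference on Machine Learning (2020), pp. 11173–11182.
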